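# Geography and Eigenanalysis: Exact Limits in the Stepping-Stone Model

Claude

*Autonomous unpublished manuscript*

**Principal components of genetic data often resemble a map. We determine how accurate a map any method can draw from genotypes alone. The setting is the two-dimensional stepping-stone model on a torus, with known parameters, $m$ uniformly sampled individuals and $n$ unlinked common markers. Our results are asymptotic in the neighborhood size $N$. They assume a fine grid of demes, that $m$ and $n$ are smaller than $N^2$, and that $K=\sqrt{mn}/N$ is large, in each case by a power of $N$. About $K$ axes of variation then lie above the phase change for eigenanalysis.**

**We prove that there is a second phase change, at $n=2N$. Above it the error of the map can be made to vanish, and below it no number of individuals suffices. When $n$ exceeds $N$ by a power, the least possible mean squared error is asymptotic to $1/(\pi K^2\Lambda)$ times the habitat area, where $\Lambda=\log\{K^2/(1+m/N)\}$. A polynomial-time method attains it. In the same range, for axes with wavelength long compared with a deme, the best squared correlation with the $q$th axis is $\exp\{-2q/(K^2\Lambda)\}+o(1)$. Thus on the order of $K^2\log K$ axes can be recovered, nearly all of them far below the eigenanalysis threshold.**

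## Synopsis

Individuals who live close together are slightly more alike genetically, so genotypes carry information about place of origin. This paper finds the limit of that information in a classical model of local migration with unlinked markers. A sharp map requires more markers than twice Wright's neighborhood size. With many more markers than that, the best attainable error has a simple formula, and much of the structure that eigenanalysis treats as noise can be recovered.

## Introduction

Suppose that individuals are sampled across a continuous habitat, and that only their genotypes are recorded. How well can we tell where each one came from? How much of the spatial pattern of variation can we reconstruct? These questions go back to the synthetic maps of Menozzi, Piazza and Cavalli-Sforza [1]. They became pressing when principal components were found to reproduce the geography of Europe [2].

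Patterson, Price and Reich [3] gave a rule for deciding which axes of variation can be seen. Drawing on the phase change of Baik, Ben Arous and Péché (BBP) [4,5], they argued that an axis becomes visible when its strength passes a threshold of order $1/\sqrt{mn}$. They suspected that, with unlinked biallelic markers, no method could detect structure much below this level. Their calculation concerns two discrete populations, although their discussion turns to clines. A continuous habitat has a long sequence of axes of decreasing strength, and most of them fall below the threshold.

We solve the corresponding problem for the stepping-stone model of Kimura and Weiss [6], under the asymptotic conditions of Equation 3 below. We find a sharp threshold in the number of markers. Well above it, we find the least possible error of a map and the best possible accuracy for each axis, with exact constants. We work with the Wright–Fisher diffusion and discrete genotypes, and make no Gaussian assumption.

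Novembre and Stephens [7] explained why spatial axes look like sinusoids, and spectra of spatial models are studied in [8]. There are practical methods for locating individuals, with or without reference samples [9–11]. We know of no optimality theorem for them.

The closest mathematical work concerns synchronization over compact groups with Gaussian noise. Perry et al. [12] observed that several frequencies used together can outperform principal components, and Yang, Wee and Fan [13] computed limiting mutual information at fixed signal strength. Gao and Zhang [14] found the exact minimax error for a single frequency. Rates for one-dimensional latent positions are given in [15]. In our problem an unbounded number of spatial scales contribute equally, and the error of the map itself decides which scales can be used.

We borrow several ideas: the van Trees inequality [16], power iteration with fresh data [17], refinement of a spectral starting point as in [14], and a truncation from the theory of Gaussian multiplicative chaos [18].

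## Results

### The Model

The habitat is the unit torus $\mathbb T=(\mathbb R/\mathbb Z)^2$, divided into $L\times L$ square demes. Write $[z]$ for the center of the deme containing $z$. At each marker, the allele frequencies in the demes are at equilibrium under

$$dp_a=\frac N{4\pi}\Big\{\sum_{b\sim a}(p_b-p_a)+\frac u{L^2}(P-p_a)\Big\}dt+\sqrt{p_a(1-p_a)}\,dW_a. \tag{1}$$

The sum is over the four neighbors of $a$, and the $W_a$ are independent Brownian motions. The fixed constant $u>0$ represents mutation or long-range migration toward a frequency $P$, which may depend on the marker. The parameter $N$ is Wright's neighborhood size: $4\pi$ times the population density times the axial dispersal variance. The equilibrium law is unique [19], and hence invariant under lattice translations. Markers are independent.

The positions $z_1,\dots,z_m$ are independent, uniform and unobserved. Given the positions and frequencies, genotypes are independent binomials with two trials. We subtract $2P$ and divide by $\sqrt{2P(1-P)}$ to obtain the data matrix $X=(x_{ij})$. The parameters $N,L,u$ and the values of $P$ are known.

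Let $\mu(z)$ be the mean standardized genotype at $z$, given the frequencies. Put $e_k(z)=e^{2\pi\mathrm i k\cdot z}$ for integer vectors $k\in(-L/2,L/2]^2$. As shown in Lemma 1, $\mu$ has covariance

$$V(z,y)=\sum_k v_k\,e_k([z]-[y]),\qquad v_k=\frac{4\pi(1-F)}{N(u+\omega_k)}, \tag{2}$$

where $\omega_k=4L^2\{\sin^2(\pi k_1/L)+\sin^2(\pi k_2/L)\}$ and $F=\frac12\sum v_k$ is the $F_{ST}$ of a deme. Given the positions, a column of $X$ has covariance $\Sigma_z=(1-F)I+(V(z_i,z_l))$.

Set

$$K=\frac{\sqrt{mn}}N,\qquad \kappa=\frac mN,\qquad \Lambda=\log\frac{K^2}{1+\kappa}.$$

We let $N\to\infty$ and assume, for some fixed $0<\varepsilon<1/2$, that

$$m,n\le N^{2-\varepsilon},\qquad K\ge N^\varepsilon,\qquad KN^\varepsilon\le L\le N^{1/\varepsilon},\qquad \varepsilon\le P\le1-\varepsilon. \tag{3}$$

Then $F\sim(\log L)/N$ and $F\sqrt n\to0$. The kinship of any single pair is therefore much smaller than its sampling error.

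The axes of variation are the functions $e_k$. For $k\ne0$,

$$v_k=\frac{1-F}{\pi N|k|^2}\big\{1+O(|k|^{-2}+|k|^2L^{-2})\big\}. \tag{4}$$

For $1\ll|k|\ll L$, the axis $e_k$ has rank $q\sim\pi|k|^2$, and its strength is asymptotically $K/q$ times the BBP threshold $1/\sqrt{mn}$. Thus about $K$ axes lie above the threshold.

Genotypes cannot fix the origin or orientation of a map. We therefore measure error by

$$\mathcal L(\hat z,z)=\min_\gamma\frac1m\sum_i|\gamma\hat z_i-z_i|^2,$$

where $\gamma$ ranges over isometries of $\mathbb T$ and distances are taken on $\mathbb T$.

### The Resolution of the Best Map

*Under Equation 3, if $n\ge N^{1+\varepsilon}$, the least possible expected error is asymptotic to*

$$\frac1{\pi K^2\Lambda}=\frac{N^2}{\pi\,mn\,\log\dfrac{mn}{N(N+m)}}.$$

This is Theorem 1. Informally, every doubling of frequency between $\sqrt{1+\kappa}$ and $K$ supplies the same amount of information about position. Much higher frequencies are of no use, because the other individuals cannot be placed accurately enough to serve as references.

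The method that attains the limit starts from four principal components. It then moves each individual repeatedly up the gradient of a smoothed kinship surface, using finer scales as the map improves.

### Axes below the Phase Change

*Under the same conditions, and for $q=o(L^2)$, the best possible squared correlation with the $q$th axis is $\exp\{-2q/(K^2\Lambda)\}+o(1)$.*

This is Theorem 2. Nothing special happens at the BBP rank $q=K$. Weak axes can be recovered because they are functions of the same two coordinates as the strong ones.

For illustration, take $N=m=10^4$ and $n=10^6$, so that $K=10$. The leading terms give a root mean squared error of about 3% of the habitat width. They give a squared correlation of about 0.6 for the hundredth axis, whose strength is a tenth of the threshold. These figures are only a guide, since the corrections may decay slowly.

### A Second Phase Change

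*Under Equation 3, the error can be made to tend to zero if $\liminf n/N>2$. It cannot if $\limsup n/N<2$, even when every allele frequency in every deme is known.*

This is Theorem 3. The first phase change depends on the product $mn$, so that individuals and markers can be traded against each other. At the second, no number of individuals makes up for a shortage of markers.

## Discussion

Our results do not conflict with the suggestion in [3] that structure is undetectable when all of it lies below the threshold. Our method needs strong axes to get started. Once they exist, however, the number of axes above the threshold greatly understates the number that can be recovered.

The model is idealized. We do not treat linkage, boundaries, barriers, uneven sampling or unknown parameters. We also leave open the critical case $n\sim2N$, and the exact error when $n/N$ is bounded or grows more slowly than any power of $N$.

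## Mathematical Details

**Conventions.** Constants $C$ may depend on $\varepsilon$ and $u$. An event has *high probability* if it fails with probability $O(N^{-D})$ for every $D$. Following [20], we write $Y\prec b$, or $Y=O_\prec(b)$, if $|Y|\le N^\eta b$ with high probability for every fixed $\eta>0$, uniformly in all indices. Note that $m,n\ge N^{3\varepsilon}$ and $K^2\le mN^{-\varepsilon}$.

Besides standard scalar inequalities, we use two published results.

- *Matrix Bernstein inequality* [21]. Let $y_1,\dots,y_M$ be independent vectors of dimension polynomial in $N$, with $|y_i|^2\le b$ and average second moment matrix $S$. Then $\|M^{-1}\sum y_iy_i^*-S\|\prec\sqrt{b\|S\|/M}+b/M$.
- *Normal coupling* [22]. Let $Y=\sum Y_j$ be a sum of independent centered variables, with variance 1. Its quantile coupling with a standard normal $g$ satisfies $E|Y-g|^p\le C_p\sum E|Y_j|^{p+2}$ for every $p\ge1$.

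### The Allele Frequency Field

**Lemma 1.** *Equation 2 holds. There is a centered Gaussian field $\mu^\circ$, uncorrelated with $\mu-\mu^\circ$, with the following property. If $Y$ is a linear form in $\mu$ with variance $w$, and $Y^\circ$ is the same form in $\mu^\circ$, then*

$$Ee^{tY}\le e^{Cwt^2},\qquad \|Y-Y^\circ\|_4\le C\sqrt{Fw},\qquad |EY^3|\le C\sqrt F\,w^{3/2}.$$

**Proof:** The drift in Equation 1 is linear in $p-P$, with eigenvalues $-N(u+\omega_k)/(4\pi L^2)$. Hence

$$Y=\sum_a\int_{-\infty}^0 b_a(t)\sqrt{p_a(1-p_a)}\,dW_a$$

with deterministic $b_a$. Since $Ep_a(1-p_a)=P(1-P)(1-F)$, the Itô isometry gives Equation 2. The quadratic variation is at most $Cw$, which gives the exponential bound.

Define $\mu^\circ$ by replacing the square root by its expectation. The Itô isometry shows that $\mu-\mu^\circ$ is uncorrelated with $\mu^\circ$. The square root differs from its expectation by at most $C\|p_a-P\|_4\le C\sqrt F$ in $L^4$. The Burkholder and Minkowski inequalities now give the second bound. The third follows because $E(Y^\circ)^3=0$. ∎

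Given the field, the residuals $x_i-\mu(z_i)$ are independent, centered and bounded, with variance $1+O(|\mu(z_i)|)$. So, given the positions, every linear form $a'x$ in one column is subgaussian with variance parameter $Ca'\Sigma_za$.

### The Information in the Genotypes

Let $\mathsf P_z$ be the law of one column given the positions. Write $\mathrm{KL}$ for relative entropy, and $\mathrm{KL}_G(z,\tilde z)$ for the relative entropy between centered Gaussians with covariances $\Sigma_z$ and $\Sigma_{\tilde z}$.

**Lemma 2.** *For each configuration $\tilde z$ there is a law $\mathsf Q_{\tilde z}$ such that, uniformly in $z$ and $\tilde z$,*

$$\mathrm{KL}(\mathsf P_z\|\mathsf Q_{\tilde z})\le(1+o(1))\,\mathrm{KL}_G(z,\tilde z)+CmF^2.$$

**Proof:** Let $\mathsf P_0$ be the law of a column when all frequencies equal $P$. With $I$ denoting mutual information at fixed $z$,

$$\mathrm{KL}(\mathsf P_z\|\mathsf P_0)=E\,\mathrm{KL}(\mathsf P_z(\cdot\mid\mu)\|\mathsf P_0)-I(x;\mu).$$

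For one genotype, the relative entropy given the field is $\mu^2/2$, plus a constant times $\mu^3$, plus $O(\mu^4)$. By Lemma 1, the first term on the right is $mF+O(mF^2)$.

Next, $I(x;\mu)\ge I(x;\mu^\circ)$. Bound the conditional entropy of $\mu^\circ$ by the Gaussian entropy of its residual after linear regression on $x$. With $V^\circ$ the covariance of $(\mu^\circ(z_i))$, this gives

$$I(x;\mu^\circ)\ge\tfrac12\log\det\Sigma_z-\tfrac12\log\det(\Sigma_z-V^\circ).$$

The last log determinant is at most $\operatorname{tr}(\Sigma_z-V^\circ-I)=-mF+O(mF^2)$.

Let $\ell_i^*$ be the best linear predictor of $x_i$ from $x_1,\dots,x_{i-1}$ under $\Sigma_z$. Its variance $w_i^*$ is at most $2F$, because $\Sigma_z\succeq(1-F)I$. Also $\det\Sigma_z=\prod(1+F-w_i^*)$. Therefore

$$\mathrm{KL}(\mathsf P_z\|\mathsf P_0)\le\tfrac12\sum w_i^*+CmF^2. \tag{5}$$

Let $\ell_i$ be the corresponding predictor under $\Sigma_{\tilde z}$. Let $\Omega$ be the cumulant generating function of one entry under $\mathsf P_0$, and define the probability law

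$$\mathsf Q_{\tilde z}(x)=\mathsf P_0(x)\prod_i\exp\{\ell_ix_i-\Omega(\ell_i)\}.$$

Write $\ell_i=a'x$. Then $|a|^2\le CF$. The normal equations give $(1-F)a_l=\operatorname{Cov}(\mu(\tilde z_l),\mu(\tilde z_i)-a'\mu(\tilde z))$, so $\max|a_l|\le CF$.

Now take expectations under $\mathsf P_z$, and put $w_i=E\ell_i^2$ and $\Delta_i=E(\ell_i-\ell_i^*)^2$. We have $w_i\le CF(1+mF)=o(1)$. Hence $\Delta_i=o(1)$, and also $w_i\le4F+2\Delta_i$. Splitting $\ell_i$ into its field part and its residual part, Lemma 1 gives

$$|E\ell_i^3|+E\ell_i^4\le C\big(\sqrt F\,w_i^{3/2}+F^{3/2}\sqrt{w_i}+F^2+w_i^2\big)\le CF^2+o(\Delta_i).$$

The fourth derivative of $\Omega$ is bounded, and $E(\ell_ix_i-\ell_i^2/2)=(w_i^*-\Delta_i)/2$. Thus

$$E\log\frac{\mathsf Q_{\tilde z}}{\mathsf P_0}\ge\tfrac12\sum w_i^*-(\tfrac12+o(1))\sum\Delta_i-CmF^2.$$

Subtract this from Equation 5. The chain rule for Gaussians gives $\sum\Delta_i\le2(1+F)\mathrm{KL}_G$, and the lemma follows. ∎

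We next blur the positions. This removes the contribution of very fine scales from the Fisher information.

**Lemma 3.** *Suppose $n\ge N^{1+\varepsilon}$, $\delta\le1/K$ and $\delta L\to\infty$. Let $\mathcal D$ consist of $X$, any independent randomness, and one function of these and $z$ that takes at most $N^{10}$ values. Put $\tilde z=z-\delta g$, where $g$ is an independent standard normal vector in $\mathbb R^{2m}$. Let $S$ be the gradient of the log density of $\tilde z$ given $\mathcal D$. Then*

$$\frac1mE|S|^2\le(4\pi+o(1))K^2\Lambda_\delta+N^{-\varepsilon/2}\delta^{-2},\qquad \Lambda_\delta=\log\frac1{\delta^2(1+\kappa)}.$$

**Proof:** Differentiating the Gaussian convolution gives $S=E(g\mid\tilde z,\mathcal D)/\delta$. The squared mean of any law is at most twice its relative entropy from the standard normal. Since $\tilde z$ is independent of $g$, Lemma 2 yields

$$\tfrac12\delta^2E|S|^2\le I(g;\mathcal D\mid\tilde z)\le(1+o(1))\,nE\,\mathrm{KL}_G+CmnF^2+10\log N. \tag{6}$$

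Let $G$ be the matrix with entries $\sqrt{v_k}\,e_k([z_i])$, define $\tilde G$ likewise, and set $D=G-\tilde G$. Then

$$\Delta:=\Sigma_z-\Sigma_{\tilde z}=\tilde GD^*+D\tilde G^*+DD^*,\qquad \|\Sigma_{\tilde z}^{-1/2}\tilde G\|\le1.$$

The displacement $[z_i]-[\tilde z_i]$ is $\delta g_i+O(1/L)$, and it is independent of $[\tilde z_i]$. So the rows of $D$ are independent, with squared norm at most $8F$, and their second moment matrix is diagonal with entries at most $C\delta^2/N$. By matrix Bernstein, $\|D\|^2\prec\kappa\delta^2+F\prec N^{-\varepsilon}$.

It follows that $\Theta=\Sigma_{\tilde z}^{-1/2}\Delta\Sigma_{\tilde z}^{-1/2}$ has operator norm $o(1)$ with high probability. In that case $\mathrm{KL}_G=(\frac14+o(1))\|\Theta\|_{\rm F}^2$, in the Frobenius norm. The exceptional event is negligible, because $\mathrm{KL}_G$ is always polynomially bounded.

Split $\Delta$ and $\Theta$ by frequency. For $|k|^2>\kappa$, orthogonality and Equation 4 give

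$$E\|\Delta_{\rm high}\|_{\rm F}^2\le m^2\sum_{|k|^2>\kappa}v_k^2\min\{4,(8\pi^2+o(1))|k|^2\delta^2\}\le(8\pi+o(1))\kappa^2\delta^2\Lambda_\delta.$$

The same bound holds for $\Theta_{\rm high}$, since $\Sigma_{\tilde z}\succeq(1-F)I$.

There are at most $C\kappa$ nonzero frequencies with $|k|^2\le\kappa$. Hence

$$E\|\Theta_{\rm low}\|_{\rm F}^2\le CE\|D_{\rm low}\|_{\rm F}^2+CE\|D_{\rm low}D_{\rm low}^*\|_{\rm F}^2\le C(\kappa^2\delta^2+\kappa^3\delta^4+mF^2).$$

As $\Lambda_\delta\to\infty$ and $\kappa\delta^2\to0$, the triangle inequality gives

$$E\,\mathrm{KL}_G\le(2\pi+o(1))\kappa^2\delta^2\Lambda_\delta+CmF^2\log N.$$

Insert this in Equation 6, using $n\kappa^2=mK^2$ and $nF^2\prec N^{-\varepsilon}$. ∎

### Refining a Map

In this subsection $n\ge N^{1+\varepsilon}$. Divide the individuals into two halves. Each preliminary calculation uses a new *batch* of $n'=\lfloor n/\log^4N\rfloor$ markers. Vectors are calculated one coordinate at a time, with a new batch for each. The *past* consists of the positions and of all batches and randomness used so far.

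**Lemma 4.** *Let $i$ range over one half and $l$ over the other. Let the weights $a_{il}$ depend on the past, and suppose that $a_i'\Sigma_za_i\le n'r^2/2$ with high probability, where $r$ is deterministic. On a new batch put $f_{ij}=\sum_la_{il}x_{lj}$. Let $T_i$ be $\sum_jx_{ij}f_{ij}/n'$, plus independent normal noise of variance $(r^2-\sum_jf_{ij}^2/n'^2)_+$. Then*

$$T_i=\sum_lV(z_i,z_l)a_{il}+rg_i+O_\prec(r/\sqrt N),$$

*where the $g_i$ are independent standard normals, independent of the past.*

**Proof:** Given the past, $f_{ij}$ and $\mu_j(z_i)$ are subgaussian, and independent over $j$. Bernstein's inequality shows that $\sum_j\mu_j(z_i)f_{ij}/n'$ is within $O_\prec(r\sqrt F)$ of its mean, which is $\sum_lV(z_i,z_l)a_{il}$. It also shows that $\sum_jf_{ij}^2/n'^2\le r^2$ with high probability.

Condition further on the new fields and on the genotypes of the other half. The remaining parts of the $T_i$ are independent over $i$. Each is a sum of independent centered terms of size $O_\prec(r/\sqrt{n'})$, if we split the added noise into $n'$ independent pieces of equal variance. Its variance is $r^2(1+O_\prec(\sqrt F))$. Apply the normal coupling separately for each $i$, and use Markov's inequality with large $p$. ∎

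Put $\beta=N^{-\varepsilon/3}/K$, which exceeds both $m^{-1/2}$ and $1/L$. We say that a map has *accuracy* $r$ if

$$\hat z_i=z_i+\xi_i+O_\prec(\beta),\qquad \xi_i\prec r,$$

where the $\xi_i$ are symmetric, independent of one another and of $z$, and identically distributed within each half. These conditions prevent errors in the references from accumulating into a distortion of the map.

For $K^{-2}\le\tau\le\tau'/2$ and $\tau'=o(1)$, define

$$w(y)=\int_\tau^{\tau'}\sum_{k\in\mathbb Z^2}e^{-t|k|^2}e_k(y)\,dt,\qquad H=2\pi^2\sum_k|k|^2v_k\hat w_k,\qquad \lambda=\log\frac{\tau'}\tau.$$

Here $\hat w_k=(e^{-\tau|k|^2}-e^{-\tau'|k|^2})/|k|^2$ for $k\ne0$. Comparison of sums with integrals gives

$$H=(2\pi^2+o(1))\frac\lambda N,\qquad \int|\nabla w|^2=4\pi^3\lambda+O(1)\asymp\lambda. \tag{7}$$

**Lemma 5.** *Suppose $\hat z$ has accuracy $r$, where $1/K\le r\le\sqrt\tau$. Fix $i$. Let $l$ range over the other half, or over all other individuals, and let $m'$ be their number. Put $a_l=\nabla w(\hat z_i-\hat z_l)/(m'H)$. There is a deterministic odd function $f$, with $f(\xi_i)\prec r^3/\tau$, such that with high probability*

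$$\hat z_i+\sum_lV(z_i,z_l)a_l=z_i+f(\xi_i)+O_\prec(\beta), \tag{8}$$

$$\operatorname{tr}(a'\Sigma_za)=(1+o(1))\frac{\int|\nabla w|^2}{m'H^2}+O_\prec(N\tau'). \tag{9}$$

**Proof:** Let $w_p(y)$ be the supremum of $|\nabla^pw|$ within distance $\sqrt\tau$ of $y$. The integrand defining $w$ is a periodized Gaussian, so

$$w_1\le C\tau^{-1/2},\qquad \int w_1\le C\sqrt{\tau'},\qquad w_2\le C/\tau,\qquad \int w_2\le C\lambda.$$

The points $y_l=z_i+\xi_i-z_l-\xi_l$ are independent and uniform, and $1/\tau\le mN^{-\varepsilon}$. Bernstein's inequality shows that the average of $w_1(y_l)$ is $O_\prec(\sqrt{\tau'})$ and that the average of $w_2(y_l)$ is $O_\prec(1)$. It also shows that the average of $|\nabla w(y_l)|^2$ is $\int|\nabla w|^2+o(1)$.

Replacing $y_l$ by $\hat z_i-\hat z_l$ changes the last average by $O_\prec(\beta/\sqrt\tau)=o(1)$. The contribution of $V$ to Equation 9 is at most $2F(\sum|a_l|)^2\prec N\tau'$. This proves Equation 9.

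Since $|V|/H\prec1$, the same replacement changes the sum in Equation 8 by $O_\prec(\beta)$. With the arguments $y_l$, the terms of that sum are independent given $(z_i,\xi_i)$. By Bernstein's inequality, the sum is within $O_\prec(m^{-1/2})$ of its conditional mean.

Frequencies beyond $L/2$ contribute less than any power of $N$ to this mean. Apart from them, the mean is $f(d)-d$, where $d=z_i+\xi_i-[z_i]$ and

$$f(d)=d+H^{-1}\nabla\sum_kv_k\hat w_k\chi_k\cos(2\pi k\cdot d).$$

Here $\chi_k$ is the average of $E\,e_k(\xi_l)$ times the Fourier transform of the uniform law on a centered deme. It is real and even, and $1-\chi_k\prec|k|^2r^2$. Thus $f$ is odd. By the definition of $H$ and the symmetry of the lattice,

$$\nabla f(d)=\frac{4\pi^2}H\sum_kv_k\hat w_k\,kk'\{1-\chi_k\cos(2\pi k\cdot d)\}.$$

This is bounded, and it is $O_\prec((r^2+|d|^2)/\tau)$. Since $d=\xi_i+O(1/L)$, Equation 8 and the bound on $f(\xi_i)$ follow. ∎

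### The Best Map

**Theorem 1.** *Assume Equation 3 and $n\ge N^{1+\varepsilon}$. Then*

$$\inf_{\hat z}E\,\mathcal L(\hat z,z)=\frac{1+o(1)}{\pi K^2\Lambda},$$

*where the infimum is over all estimators based on $X$. A randomized polynomial-time estimator attains this error.*

**Proof:** Put $\sigma^2=1/(2\pi K^2\Lambda)$, so that the claimed error is $2\sigma^2$.

*Lower bound.* We may assume that $E\mathcal L\to0$. Round the minimizing isometry to a grid of mesh $N^{-2}$, include it in $\mathcal D$, and apply it to $\hat z$. The aligned estimate, still written $\hat z$, is a function of $\mathcal D$. The rounding moves it by $o(\sigma)$.

Use Lemma 3 with $\delta=\sigma/\log N$. Since $\Lambda\ge\varepsilon\log N-\log2$, we have $\Lambda_\delta\sim\Lambda$, and so

$$E|S|^2\le(2+o(1))\,m/\sigma^2. \tag{10}$$

Let $U=\sin\{2\pi(\hat z-\tilde z)\}/(2\pi)$, taken coordinatewise. Integration by parts on the torus gives

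$$E(S\cdot U)=\sum E\cos\{2\pi(\hat z-\tilde z)\}=(2-o(1))\,m, \tag{11}$$

the sum being over all $2m$ coordinates. By Cauchy–Schwarz, $E|U|^2\ge(2-o(1))m\sigma^2$. Since $|U|\le|\hat z-z|+\delta|g|$ and $\delta=o(\sigma)$, the lower bound follows.

*A first map.* Fix $0<\alpha\le\varepsilon/20$. Put $b=\sqrt{1+\kappa}/K$ and $r_0=N^\alpha b$. Then $b^2\le2N^{-\varepsilon}$ and $r_0/\sqrt N\le\beta$. For a point with coordinates $(s,t)$, define

$$\Phi(s,t)=\sqrt2\,(\cos2\pi s,\ \sin2\pi s,\ \cos2\pi t,\ \sin2\pi t)'.$$

Using real Fourier functions, write $V(z,y)=v_0+v_*\psi(z)'\psi(y)$, where $v_*=v_{(1,0)}$. The first four coordinates of $\psi(z)$ form $\Phi([z])$. We have $|\psi|^2\prec1$ and $E\psi=0$. The matrix $\Gamma=E\psi\psi'$ is diagonal, with four entries equal to 1 and the rest at most a constant less than 1. In each half, the empirical first and second moments of $\psi$ have error $O_\prec(m^{-1/2})$. In particular, $\|\Sigma_z\|\le C(1+\kappa)$ with high probability.

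Take one half and one batch, center the columns, and form the sample covariance between individuals. By matrix Bernstein its error is $O_\prec(\kappa b)$, while the gap after the fourth eigenvalue of its expectation has order $\kappa$. Scale the four leading eigenvectors to mean square 1, and let $y_l\in\mathbb R^4$ be the resulting scores. By the Davis–Kahan theorem, $y_l=O\Phi(z_l)+o(1)$ in mean square, for some orthogonal $O$.

Let $M$ be the average of $\psi(z_l)y_l'$ over this half. Apply Lemma 4 with $r=r_0$ and weights $y_l/(m'v_*)$, where $m'$ is the size of the half. Its hypothesis holds whenever the scores have bounded mean square, because then $a'\Sigma_za\le Cnb^2$. Since the scores sum to zero, the result is

$$T_i=M'\psi(z_i)+r_0g_i+O_\prec(\beta).$$

Center the $T_i$, use them as the scores of the other half, and repeat. Each round replaces $M$ by $\Gamma M+O_\prec(\beta)$. By induction and a union bound, $M$ and the mean square of the scores stay bounded for $\lceil\log^2N\rceil$ rounds. At that point the rows of $M$ beyond the fourth are $O_\prec(\beta)$. Using the latest scores of either half therefore gives

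$$T_i=A\Phi(z_i)+r_0g_i+O_\prec(\beta),\qquad A=O+o(1),$$

with the same matrix $A$ for both halves.

To remove $A$, repeat one such round four times with the same weights. Averaging products across the repetitions estimates the second and fourth moment tensors of $A\Phi$ within $O_\prec(\beta)$. Use the second moments to whiten.

The map $Q\mapsto E\{(\Phi'Q\Phi)\Phi\Phi'\}$ on symmetric matrices has eigenvalue 4 on the identity, 1 on traceless diagonal blocks, and 2 on off-diagonal blocks. Its kernel is spanned by $\operatorname{diag}(1,1,-1,-1)$. The whitened fourth moments thus determine the two coordinate planes within $O_\prec(\beta)$. Choosing an orthonormal basis in each plane, we obtain a bounded matrix $J$ with $JA\Phi(z)=\Phi(\gamma z)+O_\prec(\beta)$ for some isometry $\gamma$.

Multiply the weights by $J$, run one more round for each half, and read the two angles from $T_i$. Normal noise is rotation invariant, so the angular errors that it produces are symmetric and independent of the past. After applying $\gamma^{-1}$, the map has accuracy $r_0$. The remaining steps respect isometries, so we may analyze them with $\gamma$ equal to the identity.

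*Refinement.* Suppose that the map has accuracy $r$, with $N^\alpha/K\le r\le r_0$. Take $\tau=N^\alpha r^2$, $\tau'=2\tau$ and

$$r'=\max(N^{-\alpha}r,\ N^\alpha/K).$$

Use the weights of Lemma 5, with the other half as references. By Equations 7 and 9,

$$\operatorname{tr}(a'\Sigma_za)/n'\prec K^{-2}+N^{\alpha-\varepsilon}r^2.$$

So Lemma 4 applies with noise level $r'$. Add its output to $\hat z_i$, doing this for both halves. By Equation 8, the new error is $f(\xi_i)+r'g_i+O_\prec(\beta)$, and so the new map has accuracy $r'$. After $O(1/\alpha)$ rounds, the accuracy is $N^\alpha/K$.

*The last step.* Only $o(n)$ markers have been used. Take $\tau=N^{4\alpha}/K^2$ and $\tau'=N^{-\alpha}/(1+\kappa)$, and use all other individuals as references. Add to $\hat z_i$ the average of $x_{ij}\sum_la_lx_{lj}$ over all remaining markers, with no added noise.

Condition on the past. By Equation 8, the bias is $O_\prec(N^{-\alpha}/K)$, which is $o(\sigma)$. Given the field, $x_{ij}$ is independent of the other genotypes and has second moment $1+O(|\mu_j(z_i)|)$. By Lemma 1, the variance is therefore at most $(1+o(1))\operatorname{tr}(a'\Sigma_za)/n$. Equations 7 and 9 evaluate this as

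$$\frac{1+o(1)}{\pi K^2\lambda},\qquad \lambda=\Lambda-5\alpha\log N\ge(1-6\alpha/\varepsilon)\Lambda.$$

The exceptional events are negligible, because distances on $\mathbb T$ are bounded. Let $\alpha\to0$ sufficiently slowly. Every step takes polynomial time, since the series for $w$ can be truncated at frequency $L$. This completes the proof of Theorem 1. ∎

### The Recoverable Axes

For $a\in\mathbb C^m$ with $|a|^2=m$, define the squared correlation

$$\rho_k(a)=\max_{k'}\Big|\frac1m\sum_i\bar a_i\,e_{k'}([z_i])\Big|^2.$$

Here $k'$ ranges over the images of $k$ under the eight symmetries of the square, which the data cannot distinguish.

**Theorem 2.** *Assume Equation 3 and $n\ge N^{1+\varepsilon}$. For any sequence of frequencies with $|k|=o(L)$,*

$$\sup_aE\rho_k(a)=\exp\Big(-\frac{2\pi|k|^2}{K^2\Lambda}\Big)+o(1),$$

*where the supremum is over all estimators based on $X$. It is attained by $a_i=e_k(\hat z_i)$, with $\hat z$ from Theorem 1.*

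**Proof:** We may replace $[z_i]$ by $z_i$. We use the following observation twice. If the $\zeta_i$ are bounded, and $E|E(\zeta_i\bar\zeta_l\mid\mathcal D)|\to0$ on average over $i\ne l$, then

$$m^{-1}\sum\bar a_i\zeta_i\to0\quad\text{in }L^2,\text{ for every estimator }a. \tag{12}$$

Indeed, the conditional second moment is at most $m^{-1}\|E(\zeta\zeta^*\mid\mathcal D)\|_{\rm F}$. By passing to subsequences, it suffices to treat two cases.

*Suppose $|k|\sigma\to\infty$.* Use Lemma 3 with $\delta=1/|k|$. It gives $E|S|^2/(m|k|^2)\to0$. For $i\ne l$, integration by parts in $\tilde z_i$ gives

$$e^{-4\pi^2}|E\{e_k(z_i-z_l)\mid\mathcal D\}|=|E\{e_k(\tilde z_i-\tilde z_l)\mid\mathcal D\}|\le\frac{E(|S_i|\mid\mathcal D)}{2\pi|k|}.$$

Equation 12, applied to each $k'$, shows that $E\rho_k(a)\to0$.

*Suppose $|k|\sigma$ is bounded.* Use the notation of the lower bound in Theorem 1, with $\hat z$ the aligned optimal estimator. Put $Z=-U/\sigma$. Then $E|Z|^2\le(2+o(1))m$, so Equations 10 and 11 give $E|\sigma S+Z|^2=o(m)$.

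Let $\varphi_i(t)$ be the characteristic function of $Z_i$, given $\mathcal D$ and all $\tilde z_l$ with $l\ne i$. Integrating $\sigma S_ie^{\mathrm it\cdot Z_i}$ by parts, and replacing $\sigma S_i$ by $-Z_i$, gives

$$\nabla\varphi_i(t)=-t\varphi_i(t)+o(1).$$

The error is in $L^1$, averaged over $i$, and is uniform for bounded $t$. Integrating along a ray gives $\varphi_i(t)=e^{-|t|^2/2}+o(1)$ in the same sense.

Take $t=2\pi\sigma k$. Then $e_k(z_i)=e_k(\hat z_i)e^{\mathrm it\cdot Z_i}+o(1)$ in mean square. Apply Equation 12 to $\zeta_i=e_k(\hat z_i)(e^{\mathrm it\cdot Z_i}-e^{-|t|^2/2})$. We obtain

$$\frac1m\sum\bar a_ie_k(z_i)=e^{-|t|^2/2}\,\frac1m\sum\bar a_ie_k(\hat z_i)+o(1),$$

and likewise for each $k'$. The average on the right has modulus at most 1. For the stated estimator it has modulus 1 for some $k'$, since alignment changes only a phase and the choice of $k'$. Finally, $|t|^2=2\pi|k|^2/(K^2\Lambda)$. This completes the proof of Theorem 2. ∎

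### The Threshold in the Number of Markers

**Theorem 3.** *Assume Equation 3.*

1. *If $\limsup n/N<2$, then $\liminf E\mathcal L>0$ for every estimator. This remains true if all allele frequencies are revealed, and without the upper bound on $m$.*
2. *If $\liminf n/N>2$, then a polynomial-time estimator has $E\mathcal L\to0$.*

**Proof of assertion 1:** Put $\nu=n/N\le2-\eta$, with $\eta>0$ fixed. Reveal the fields, and consider one individual, with position $z$ and genotypes $x_j$. Let $R(y)$ be the likelihood of these genotypes at position $y$, divided by their likelihood when all frequencies equal $P$. The posterior density is proportional to $R$. Since $\int R$ is itself a likelihood ratio,

$$\Pr\Big(\int R\le\tfrac18\Big)\le\tfrac18. \tag{13}$$

We show that a small disk around $z$ contributes little to this integral.

For dyadic $r\ge1/L$, let $A_r=\{y:r/2<|y-z|\le r\}$. For the smallest such $r$, take the whole disk instead. Let $t_j$ be the part of $\mu_j(z)$ with frequencies $|k|\le1/r$. By Equation 4,

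$$\operatorname{Var}t_j=\operatorname{Cov}(t_j,\mu_j(z))=V_r,\qquad V_r:=\sum_{|k|\le1/r}v_k=\frac2N\log\frac1r+O(1/N).$$

For $y\in A_r$, both $\operatorname{Cov}(t_j,\mu_j(y))$ and $V(z,y)$ equal $V_r+O(1/N)$. The first claim follows from $1-\cos s\le s^2$.

For the second claim, we must bound the terms of Equation 2 with $|k|>1/r$. If $r\le20/L$, their absolute sum is $O(1/N)$. Otherwise one coordinate of $[z]-[y]$, say the first, has size at least $r/8$. Summation by parts in $k_1$ bounds the sum at fixed $k_2$ by $C\min(r^2,k_2^{-2})/(Nr)$. These bounds add to $O(1/N)$.

Put $T_r=\sum_jx_jt_j$. The likelihood ratio for one genotype is $1+\mu x+\mu^2h(x)$, where $h$ is bounded and is orthogonal to $1$ and $x$ under $\mathsf P_0$. Expand to second order, using Lemma 1 for the remainder. Each marker contributes to $E\{R(y)e^{-T_r}\}$ the factor

$$1+E\{\mu(z)\mu(y)-t\mu(z)-t\mu(y)+t^2/2\}+O(F^{3/2})=1-V_r/2+O(1/N).$$

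The same expansion applies to $Ee^{\theta T_r}$, for $0<\theta\le1$. Hence

$$E\{R(y)e^{-T_r}\}\le Cr^\nu,\qquad Ee^{\theta T_r}\le Cr^{-2\nu\theta-\nu\theta^2}.$$

With $\theta$ small, the second bound shows that $T_r\le(2\nu+\eta/2)\log(1/r)$ except with probability $Cr^c$, for some $c>0$. On this event, the first bound shows that $\int_{A_r}R$ has expectation at most $Cr^{2-\nu-\eta/2}\le Cr^{\eta/2}$.

Both bounds are summable over dyadic $r$. So there is a fixed $\delta>0$ such that $\int_{|y-z|\le\delta}R\le1/16$ with probability at least $7/8$. By Equation 13, the posterior mass within $\delta$ of $z$ exceeds $1/2$ with probability at most $1/4$.

Call an individual *diffuse* if no disk of radius $\delta/2$ has posterior mass above $1/2$. If such a disk exists, it contains $z$ with conditional probability above $1/2$. Each individual is therefore diffuse with probability at least $1/2$.

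Given the fields and $X$, the positions are independent. Apply Hoeffding's inequality to each isometry in a fixed $\delta/4$-net. For every one of them, at least half of the diffuse individuals, less $o(m)$, are misplaced by more than $\delta/2$. Thus $E\mathcal L\ge\delta^2/64-o(1)$.

**Proof of assertion 2:** If $n\ge N^{1+\varepsilon}$, use Theorem 1. Otherwise $m\ge N^{1+\varepsilon}$, and we discard markers so that $n/N\to\nu$ for some finite $\nu>2$.

Expand the vector of fields as $\sum_k\phi_k([z])f_k$, where the $\phi_k$ are orthonormal real Fourier functions and $f_k\in\mathbb R^n$. The Gram matrix of the $f_k$ has mean $\operatorname{diag}(nv_k)$. By Lemma 1, its expected squared Frobenius error is at most $CnF^2\to0$.

Given the fields, the rows of $X$ are independent, with second moment matrix $I+\sum f_kf_k'+o(1)$ in operator norm. By matrix Bernstein, $X'X/m$ estimates this matrix within $O_\prec(\sqrt{n/m})=o(1)$.

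Fix a large integer $B$, and let $\Psi(z)\in\mathbb R^d$ have coordinates

$$\Big(\frac{4\pi\nu}{u+4\pi^2|k|^2}\Big)^{1/2}\phi_k(z),\qquad |k|\le B.$$

Up to an orthogonal matrix $O$ and an error $o(1)$, the $d$ leading eigenvectors of $X'X/m$ are the vectors $f_k/|f_k|$ with $|k|\le B$. Let $Y_i$ be the scores of individual $i$ on these eigenvectors. The entries of the $f_k$ tend uniformly to zero. By the Lindeberg theorem and the law of large numbers, the empirical law of $(z_i,O'Y_i)$ converges in probability to that of $(z,\Psi(z)+g)$, with $z$ uniform and $g$ an independent standard normal.

Choose an orthogonal $\hat O$ that minimizes, within $o(1)$, the bounded Lipschitz distance between the empirical law of $\hat O'Y_i$ and the law of $\Psi(z)+g$. As $d$ is fixed, a search over slowly refined finite grids suffices. By compactness, $\hat O'O$ approaches the set of orthogonal matrices that preserve the latter law.

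Any such matrix preserves the law of $\Psi(z)$, as we see by dividing characteristic functions. It therefore sends $\Psi(z)$ to $\Psi(\gamma z)$ for some bijection $\gamma$. It also commutes with $E\Psi\Psi'$, and so acts orthogonally on the four coordinates with $|k|=1$. These coordinates embed $\mathbb T$ isometrically as a surface, up to scale. Hence $\gamma$ is an isometry.

It remains to estimate $z$ from $Y=\Psi(z)+g$. Maximize $Y\cdot\Psi(y)$ over a $B\times B$ grid. Each value is normal with variance $2\nu\log B+O(1)$. At the grid point nearest $z$, the mean is $2\nu\log B+O(1)$. At points farther than a fixed $\delta$ from $z$, the summation by parts above bounds the mean by $C\log(2/\delta)$.

By a union bound, the largest value among the distant points is at most $(\sqrt{8\nu}+o(1))\log B$, with probability tending to 1 as $B\to\infty$. Since $\nu>2$, we have $2\nu>\sqrt{8\nu}$. So the maximizer lies within $\delta$ of $z$ with probability tending to 1. Apply this rule to each $\hat O'Y_i$, and let $B\to\infty$ sufficiently slowly. This completes the proof of Theorem 3. ∎
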